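# Branch quasi-greedy Haar systems in rearrangement invariant spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the separable rearrangement invariant spaces on $[0,1]$ in which the normalized Haar system is branch quasi-greedy. The criterion consists of a growth condition on the fundamental function and a lacunary form of Hardy's inequality. When it holds, Gogyan's weak thresholding algorithm converges for every weakness parameter $0<\tau<1$. When it fails, there is a single function for which every branch, for every weakness parameter, is unbounded. The criterion is made explicit for separable Orlicz spaces and is satisfied by $L\log L$. We also determine when the Haar system in such a rearrangement invariant space is quasi-greedy, and show that it can be quasi-greedy without being unconditional.

*Keywords:* Weak thresholding; Branch greedy algorithm; Haar system; Rearrangement invariant spaces; Orlicz spaces

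**Contents**

1. Introduction
2. The criterion
3. Convergence
4. Divergence
5. Orlicz spaces
6. Quasi-greedy Haar systems

## 1. Introduction

Let $X$ be a separable rearrangement invariant (r.i.) space on $[0,1]$ and let $(e_I)$ be the Haar system, normalized in $X$. Write $b_I=b_I(f)$ for the coefficients of $f\in X$, and put $P_Af:=\sum_{I\in A}b_Ie_I$. For $0<\tau\le1$, a *$\tau$-branch* of $f$ is a sequence of distinct indices $I_1,I_2,\dots$, continued as long as nonzero coefficients remain, such that

$$|b_{I_n}|\ge\tau\max\{|b_I|:\ I\ne I_1,\dots,I_{n-1}\}.$$

Its *approximants* are the sums $P_{\{I_1,\dots,I_n\}}f$. The case $\tau=1$ is the Thresholding Greedy Algorithm. The system is *quasi-greedy* (QG) [8] if the approximants for $\tau=1$ have norm at most $K\|f\|$, with $K$ independent of $f$. By [12], this is equivalent to their convergence for all $f$.

For $\tau<1$ there is a choice to make at each step. A *branch greedy algorithm*, as defined by Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [5], makes it by a rule which is invariant under scalar multiplication and uses only those coefficients of the residual that pass the weak threshold. The system is *branch quasi-greedy*, $BQG(\tau)$, if some such algorithm has approximants of norm at most $K\|f\|$.

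This freedom produces no new greedy or almost greedy systems [5], and no new semi-greedy Markushevich bases [2]. It does affect convergence. The Haar system is not QG in $L_1$ [6], yet Gogyan [7] found a branch greedy algorithm which converges there. His theorem was extended to $L_1[0,1]^d$ in [4].

We ask *in which r.i. spaces the Haar system is branch quasi-greedy*. The analogous questions have known answers for two stronger properties. The Haar system is unconditional exactly when the Boyd indices satisfy $1<p_X\le q_X<\infty$ [9, Theorem 2.c.6], and it is greedy only in $L_p$, $1<p<\infty$ [13]. The present question does not appear to have been considered, even for $L\log L$. Interpolation is not directly available, since the algorithm is nonlinear and changes with the normalization.

In Section 2 we state a necessary and sufficient condition, valid for all separable r.i. spaces. Sufficiency is proved in Section 3. As in [7,4], we compare the variation of the coefficients along a chain with the mass of $f$ off the chain, and we count leaves of trees. The main difference is that the $L_1$ estimate now loses a term each time the $L_1$ norm of the normalized Haar functions is halved. In Section 4 a Cantor-type construction shows that no choice of branch avoids these losses. Thus Gogyan's algorithm works on $X$ whenever any selection of branches does, and the value of $\tau\in(0,1)$ is immaterial.

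Section 5 treats separable Orlicz spaces $L_\Phi$. With $\psi(x)=\Phi(x)/x$, the criterion becomes

$$\psi(\lambda x)\le2\psi(x)\ \Longrightarrow\ \psi(\lambda y)\le C\psi(y)\qquad(1\le x\le y,\ \lambda\ge1).\tag{O}$$

Roughly, once the growth of $\psi$ has slowed down, it may not speed up again. This holds for all the spaces $L\log^\alpha L$, $\alpha\ge0$, but fails for some Orlicz space between any two of them.

The last section shows that the Haar system is QG exactly when $X$ satisfies Hardy's inequality and the growth condition (F) below. The sufficiency half rests on Tao's maximal estimate [11]. An example shows that these two conditions do not imply unconditionality.

## 2. The criterion

Throughout, $X$ is a real separable r.i. space on $[0,1]$ in the sense of [9], with $\|\mathbf 1\|=1$. Its fundamental function is $\varphi(s):=\|\mathbf 1_{[0,s]}\|$. We write $f^*$ for the decreasing rearrangement of $|f|$, and $f^{**}(s):=s^{-1}\int_0^sf^*$.

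We use the following standard facts [1,9]. The norm is absolutely continuous, $\|f\|_1\le\|f\|\le\|f\|_\infty$, and both $\varphi(s)$ and $s/\varphi(s)$ are nondecreasing. Moreover:

**(R1)** If $g^{**}\le f^{**}$, then $\|g\|\le\|f\|$. The hypothesis is equivalent to $\int(|g|-\lambda)_+\le\int(|f|-\lambda)_+$ for all $\lambda>0$. In particular, conditional expectations are contractive and $f^{**}(s)\varphi(s)\le\|f\|$.

**(R2)** If $N\in\mathbb N$ and $|\{|g|>\lambda\}|\le N|\{|f|>\lambda\}|$ for all $\lambda>0$, then $\|g\|\le N\|f\|$.

A dyadic interval $I$ has *generation* $k$ if $|I|=2^{-k}$, and $E_k$ denotes averaging over these intervals. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Put

$$c_I(f):=\frac1{|I|}\int fh_I,\qquad e_I:=\frac{h_I}{\varphi(|I|)},\qquad b_I=\varphi(|I|)c_I.$$

The constant function is given one extra index, regarded as the parent of $[0,1)$ in the dyadic tree. In its usual order this system is a Schauder basis of $X$, and $|b_I(f)|\le\|f\|$.

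If $I$ has generation $k$, then the $L_\infty$ and $L_1$ norms of $e_I$ are

$$u_k:=1/\varphi(2^{-k}),\qquad w_k:=2^{-k}u_k.$$

Here $u_0=w_0=1$, $(u_k)$ is nondecreasing, and $w_k/2\le w_{k+1}\le w_k$. For each $j\ge0$ for which the minimum exists, define

$$k_j:=\min\{k:\ w_k\le2^{-j}\},\qquad v_j:=2^{k_j-j}.$$

Then $(k_j)$ is strictly increasing and $(v_j)$ is nondecreasing. The generations $k_j\le k<k_{j+1}$ form the *$j$th band*, where $k_{j+1}=\infty$ if there is no next term. We have

$$2^{-j-1}<w_k\le2^{-j}\ \text{ in the $j$th band},\qquad u_{k_j}\le v_j<2u_{k_j}.\tag{1}$$

**Definition 2.1.** We consider two conditions on $X$.

**(F)** There exists $n$ such that $u_{k+n}\ge2u_k$ for all $k\ge0$.

**(H)** There exists $H<\infty$ such that

$$\Big\|\sum_{j\in J}v_j\mathbf 1_{[0,s_j]}\Big\|\le H\|f\|$$

whenever $f\in X$, $J$ is finite, $2^{-k_j}\le s_j\le1$, and $f^{**}(s_j)\ge v_j$ for all $j\in J$.

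Condition (F) says that $\varphi$ has positive lower dilation index. With $\gamma:=2n+1$, it gives

$$1+\sum_{i\le k}u_i\le\gamma u_k,\qquad\sum_{i\le j}v_i\le2\gamma v_j.\tag{2}$$

The sum in (H) is then at most $2\gamma f^{**}$. So, under (F), condition (H) is a weakening of Hardy's inequality $\|f^{**}\|\le C\|f\|$.

Each individual term in (H) has norm at most $\|f\|$. Hence (H) is automatic when there are finitely many bands. In $L_1$ there is just one.

**Theorem 2.2.** *For the normalized Haar system in a separable r.i. space $X$ on $[0,1]$, the following are equivalent.*

(i) *$X$ satisfies* (F) *and* (H).

(ii) *For every $0<\tau<1$ and $f\in X$, the approximants $\mathcal G_n^\tau f$ of Gogyan's algorithm converge to $f$, and*

$$\|\mathcal G^\tau_nf\|\le\frac{C(X)}{\tau^2(1-\tau)}\|f\|\qquad(n\ge1).$$

(iii) *The system is $BQG(\tau)$ for some $0<\tau<1$.*

(iv) *Every $f\in X$ has a $\tau$-branch with bounded approximants, for some $\tau>0$ which may depend on $f$.*

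The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate. The other two occupy the next two sections.

## 3. Convergence

We use Gogyan's algorithm in the form given in [5, Example 3.2]. The *pivot* $U$ is the first index at which the residual has a coefficient of largest modulus. Starting from $U$, ascend the tree as long as the residual coefficients have modulus at least $\tau|b_U|$, and select the highest index $T$ reached.

The pivot does not change until it is itself selected. The algorithm therefore works in *rounds*, each of which removes a segment $[T,U]$ from top to bottom. By [5, Proposition 3.3 and Theorem 3.7], a bound $\|\mathcal G_n^\tau f\|\le K\|f\|$ for all $n$ and $f$ implies that this algorithm converges for every $f$. It remains to prove the bound.

Fix $f\in X$ and $1\le n\le|\operatorname{supp}f|$, and let $A$ consist of the first $n$ selected indices. By homogeneity, assume that the pivot at step $n$ has coefficient of modulus $1$. Then

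$$|b_I|\ge\tau\quad(I\in A),\qquad|b_I|\le1\quad(I\notin A).\tag{3}$$

By a *component* of a set of indices we mean a connected component in the tree.

**Lemma 3.1.** *With at most one exception, every component of $A$ whose top $T$ has a parent $\hat T$ contains an index $U$ with $|b_U|\ge1$ and $|b_{\hat T}|<\tau|b_U|$.*

**Proof.** Since $\hat T\notin A$, the index $T$ begins a round. The pivot $U$ of that round satisfies both inequalities. If the round has been completed, then $U$ belongs to the component of $T$. Only the last round can be incomplete. $\square$

Write $\mu(E):=\int_E|f|$.

**Lemma 3.2.** *Let $I_1\supset\dots\supset I_{p+1}$ be intervals in the $j$th band, each a child of its predecessor. Suppose that none of the intervals $I_i\setminus I_{i+1}$ belongs to $A$. Put $\Gamma:=\{I_1,\dots,I_p\}$ and $D_\Gamma:=I_1\setminus I_{p+1}$. Then*

$$\|P_{\Gamma\setminus A}f\|_1\le\frac{15\mu(D_\Gamma)+6\cdot2^{-j}/\tau}{1-\tau}.$$

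**Proof.** Set

$$\chi_i:=\mathbf 1_{I_i}/|I_i|,\qquad y_i:=\int_{I_i\setminus I_{i+1}}f,\qquad a_i:=\int_{I_{i+1}}f-y_i,\qquad\omega_i:=\|e_{I_i}\|_1.$$

Then $b_{I_i}e_{I_i}=a_i(\chi_{i+1}-\chi_i)$ and $|a_i|=\omega_i|b_{I_i}|$. Since $a_i-a_{i+1}=2y_{i+1}-y_i$,

$$\sum_{i<p}|a_i-a_{i+1}|\le3\mu(D_\Gamma).\tag{4}$$

Suppose that $\Gamma\setminus A$ consists of $r$ maximal runs of consecutive intervals. On these runs $|a_i|\le2^{-j}$, by (1) and (3). Summation by parts on each run gives

$$\|P_{\Gamma\setminus A}f\|_1\le3\mu(D_\Gamma)+2r\,2^{-j}.\tag{5}$$

To estimate $r$, put $\beta_i:=\min(|b_{I_i}|,1/\tau)$. The intervals between two consecutive runs form an entire component of $A$. Lemma 3.1 applies to at least $r-2$ of these components. For each of them, $\beta$ increases by at least $1-\tau$ from $\hat T$ to $U$. Indeed, the increase is at least $(1-\tau)|b_U|$ if $|b_U|\le1/\tau$, and at least $1/\tau-1$ otherwise.

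On the other hand, $\beta$ can increase only at a step where $|b_{I_i}|<1/\tau$, so

$$(\beta_{i+1}-\beta_i)_+\le\frac1\tau\Big(\frac{\omega_i}{\omega_{i+1}}-1\Big)+2^{j+1}|a_{i+1}-a_i|.$$

Also $\sum_{i<p}(\omega_i/\omega_{i+1}-1)\le\omega_1/\omega_p-1\le1$. Using (4), we obtain

$$(r-2)(1-\tau)\le1/\tau+6\cdot2^j\mu(D_\Gamma).$$

Substitution in (5) finishes the proof. $\square$

Call an interval $I$ in the $j$th band *heavy* if $\mu(I)\ge\rho(I):=\tau2^{-j-1}$. Every interval in $A$ is heavy, by (1) and (3). A heavy interval of generation $k$ satisfies

$$\mu(I)/|I|\ge\tau u_k/2.\tag{6}$$

Hence $\|f\mathbf 1_I\|\ge\tau/2$, and absolute continuity shows that there are only finitely many heavy intervals. Let $N_j$ be the number of heavy intervals of generation $k_j$.

**Proposition 3.3.** *For $k\ge0$, let $A_k$ consist of the intervals in $A$ of generation at least $k$, and let $\Omega_k$ be the union of the heavy intervals of generation $k$. Then*

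$$\|P_{A_k}f\|_1\le\frac{73\,S_k}{\tau^2(1-\tau)},\qquad\text{where}\quad S_k:=\mu(\Omega_k)+\tau\sum_{j:\,k_j>k}2^{-j}N_j.$$

**Proof.** Let $\mathcal H$ be the family of heavy intervals of generation at least $k$. Then $P_{A_k}f=P_{\mathcal H}f-P_{\mathcal H\setminus A}f$.

Let $R$ be the top of a component of $\mathcal H$. If its generation exceeds $k$, its parent is not heavy and must therefore lie in the preceding band. Thus $R$ has generation $k_j>k$ for some $j$, and $\mu(R)<\tau2^{-j}$. It follows that

$$\sum_R\mu(R)\le S_k.\tag{7}$$

The Haar sum over a component is a difference of two conditional expectations of $f\mathbf 1_R$. Hence $\|P_{\mathcal H}f\|_1\le2S_k$.

A *successor* of $I\in\mathcal H$ is a heavy child in the same band. Call $I$ *regular* if it has exactly one successor and *singular* otherwise.

Consider first the intervals with no successor. Those with no heavy child are pairwise disjoint within each component, so their weights $\rho(I)$ sum to at most $S_k$ by (7). Each of the others has a heavy child of some generation $k_j>k$ and has weight $\tau2^{-j}$. These weights also sum to at most $S_k$.

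In each band, the number of intervals with two successors is at most the number with none. Consequently,

$$\sum_{I\text{ singular}}2^{-j(I)}=\frac2\tau\sum_{I\text{ singular}}\rho(I)\le\frac{8S_k}\tau,\tag{8}$$

where $j(I)$ is the band of $I$. By (3), the singular intervals contribute at most $8S_k/\tau$ to $\|P_{\mathcal H\setminus A}f\|_1$.

The successor relation divides the regular intervals into maximal chains $\Gamma$, to which Lemma 3.2 applies. Each chain is followed by a singular interval in the same band, and that interval determines the chain. So (8) also bounds $\sum_\Gamma2^{-j(\Gamma)}$.

The sets $D_\Gamma$ are unions of non-heavy children of members of $\mathcal H$. They are disjoint within each component, whence $\sum_\Gamma\mu(D_\Gamma)\le S_k$. Altogether,

$$\|P_{A_k}f\|_1\le\Big(2+\frac8\tau+\frac{15+48/\tau^2}{1-\tau}\Big)S_k.\qquad\square$$

**Proof of Theorem 2.2, (i) $\Rightarrow$ (ii).** Put $s_j:=N_j2^{-k_j}$ and

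$$W:=\sum_{j:\,N_j\ge1}v_j\mathbf 1_{[0,s_j]},\qquad g:=4f^*/\tau+2W.$$

If $N_j\ge1$, the average of $|f|$ on $\Omega_{k_j}$ is at least $\tau v_j/2$. Applying (H) to $2f/\tau$ therefore gives $\|g\|\le4(1+H)\|f\|/\tau$.

Fix $\lambda>0$ and let $k$ be least with $u_k>\lambda$. By (2) and (3),

$$|P_{A\setminus A_k}f|\le|E_kf|+\gamma\lambda.\tag{9}$$

(If $k=0$, the left side is either $0$ or $|E_0f|$.) By (6),

$$\mu(\Omega_k)\le2\int(|f|-\tau\lambda/4)_+\le\frac\tau2\int(g-\lambda)_+.$$

For $k_j>k$ we have $v_j>\lambda$, so

$$\sum_{k_j>k}2^{-j}N_j=\sum_{k_j>k}v_js_j\le\int_{\{W>\lambda\}}W\le\int(g-\lambda)_+.$$

Thus $S_k\le2\tau\int(g-\lambda)_+$. Let $C:=\gamma+1+146/(\tau(1-\tau))$. Combining (9), Jensen's inequality and Proposition 3.3, we get

$$\int(|P_Af|-C\lambda)_+\le\int(|f|-\lambda)_++\|P_{A_k}f\|_1\le C\int(g-\lambda)_+.$$

Since $\lambda$ is arbitrary, (R1) yields $\|P_Af\|\le C\|g\|$, which is the required estimate. $\square$

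## 4. Divergence

Say that $A$ is *$(\tau,t)$-admissible* for $f$ if

$$\{I:|b_I|\ge t\}\subseteq A\subseteq\{I:|b_I|\ge\tau t\}.$$

For each $t>0$, every $\tau$-branch passes through such a set: stop as soon as no coefficient of modulus at least $t$ remains.

**Definition 4.1.** Property $(\mathrm T_\tau)$ holds if there exists $K$ such that, for every Haar polynomial $f$ and every $t>0$, some $(\tau,t)$-admissible set $A$ satisfies $\|P_Af\|\le K\|f\|$.

The following gliding hump argument is modelled on [12] and [5, Theorem 3.7].

**Lemma 4.2.** *If $(\mathrm T_\tau)$ fails for every $0<\tau<1$, then there exists $f\in X$ all of whose $\tau$-branches, for all $\tau>0$, have unbounded approximants.*

**Proof.** Let $D$ be a finite set of indices and put $d:=\max_{B\subseteq D}\|P_B\|$. Suppose that $\|g\|=1$ and $\|P_Ag\|>K$ for all $(\tau,t)$-admissible $A$. Every admissible set for $g':=g-P_Dg$ extends, by adding elements of $D$, to one for $g$. Hence $\|P_Ag'\|>K-d$ for all admissible $A$, whereas $\|g'\|\le1+d$.

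After rescaling, we can therefore choose inductively polynomials $g_n$ with disjoint Haar supports, and numbers $t_n>0$, with the following properties, where $\tau_n:=1/(n+1)$:

(a) $\|P_Ag_n\|\ge n$ for every $(\tau_n,t_n)$-admissible set $A$ for $g_n$;

(b) $\|g_n\|\le2^{-n}$, and for $i<n$ the norm $\|g_n\|$ is smaller than $\tau_it_i$ and than the modulus of every nonzero coefficient of $g_i$.

By (a), the empty set is not admissible, so $t_n\le\|g_n\|$. Put $f:=\sum g_n$. If $\tau_n\le\tau$, every $(\tau,t_n)$-admissible set $A$ for $f$ consists of the Haar supports of $g_1,\dots,g_{n-1}$ together with a set as in (a). Thus $\|P_Af\|\ge n-1$. $\square$

**Proposition 4.3.** *$(\mathrm T_\tau)$ implies* (F).

**Proof.** Fix integers $N>2/\tau$ and $r\ge1$, and put $n:=r(N+1)$. If (F) fails, there is $k$ such that $\varphi(2^{-k})<2t$, where $t:=\varphi(2^{-k-n})$. Let $I_i:=[0,2^{-k-i})$ and

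$$f:=\sum_{i=0}^{n-1}a_ih_{I_i},\qquad a_i:=\begin{cases}1&\text{if $N+1$ divides $i$},\\-1/N&\text{otherwise}.\end{cases}$$

The partial sums of $(a_i)$ lie in $[0,1]$. Hence $|f|\le2\cdot\mathbf 1_{I_0}$ and $\|f\|\le4t$. The only $(\tau,t)$-admissible set is $A=\{I_i:a_i=1\}$, and $P_Af=r$ on $I_n$. So $\|P_Af\|\ge rt$, which is impossible for $r>4K$. $\square$

**Proposition 4.4.** *$(\mathrm T_\tau)$ implies* (H).

**Proof.** By (F), we can choose $M\ge2$ such that

$$\tau u_{k+M}\ge16(M+1)u_k\qquad(k\ge0).\tag{10}$$

Since $k_{j+M}\ge k_j+M$, it follows from (1) that $v_{j+M}\ge2v_j$ whenever $v_{j+M}$ is defined.

Let $f$, $J$ and $(s_j)$ be as in (H). By (2), the indices with $v_j\le\|f\|_1$ contribute at most $2\gamma\|f\|$. Divide the others into residue classes modulo $M$. At the cost of a factor $M$, we may assume that

$$J\subseteq\Lambda:=\{j_0,j_0+M,\dots,j_1\},\qquad j_1=\max J,\qquad v_{j_0}>\|f\|_1.$$

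For each $j\in\Lambda$, let $s_j$ now denote the largest $s\in[0,1]$ with $\int_0^sf^*\ge v_js$. This can only increase $s_j$ for $j\in J$. Since $s_j<1$,

$$m_j:=v_js_j=\int_0^{s_j}f^*.$$

Both $(s_j)$ and $(m_j)$ are nonincreasing, and $m_j\ge2^{-j}$ for $j\in J$. Set $m_{j_1+M}:=0$.

We shall twice use the following observation:

$$0\le g_j\le v_j,\quad\int g_j\le2(m_j-m_{j+M})\quad(j\in\Lambda)\quad\Longrightarrow\quad\Big\|\sum_{j\in\Lambda} g_j\Big\|\le4\|f\|.\tag{11}$$

To see it, fix $s\in(0,1]$. The terms with $s_j>s$ have $v_j\le f^{**}(s)$, so their sum is bounded by $2f^{**}(s)$. The integrals of the others sum, by telescoping, to at most $2sf^{**}(s)$. Hence $(\sum g_j)^{**}\le4f^{**}$, and (R1) applies.

Let $J':=\{j\in J:m_{j+M}\ge m_j/2\}$. By (11), the indices in $J\setminus J'$ contribute at most $4\|f\|$ to (H). To handle $J'$, we construct a test function.

For $j\in\Lambda$, let $\mathcal S_j$ be the family of dyadic intervals of length $2^{-j}$ in $[0,v_{j_0})$. These will label units of mass. Choose a bijection $\sigma\mapsto I_\sigma$ from $\mathcal S_{j_0}$ onto the dyadic intervals of generation $k_{j_0}$ in $[0,1)$.

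Suppose that $j<j_1$ and that $I_\sigma$ has been defined for $\sigma\in\mathcal S_j$. Divide $I_\sigma$ into $2^M$ equal intervals $Q_{\sigma'}$, labelled by the members $\sigma'\subset\sigma$ of $\mathcal S_{j+M}$. Let $I_{\sigma'}$ be the leftmost subinterval of $Q_{\sigma'}$ of generation $k_{j+M}$. Then

$$|Q_{\sigma'}|=2^{-j-M}/v_j,\qquad|I_{\sigma'}|=2^{-j-M}/v_{j+M}\le|Q_{\sigma'}|/2.$$

The sets $Q_\sigma\setminus I_\sigma$ arising at all stages are pairwise disjoint. Define

$$g_j:=\sum_{\sigma\in\mathcal S_j}\big|\sigma\cap[m_{j+M},m_j)\big|\frac{\mathbf 1_{I_\sigma}}{|I_\sigma|},\qquad g:=\sum_{j\in\Lambda}g_j,\qquad z:=g-E_{k_{j_0}}g.$$

By (11), $\|z\|\le8\|f\|$. Choose a $(\tau,1/2)$-admissible set $A$ for $z$ with $\|P_Az\|\le8K\|f\|$.

The coefficients of $z$ vanish before generation $k_{j_0}$. For $j\in\Lambda$, $j<j_1$, its coefficients in generations $k_j\le k<k_{j+M}$ are those of $\sum_{i>j}g_i$. This nonnegative function is supported on the intervals $I_\sigma$, $\sigma\in\mathcal S_{j+M}$, and has integral $|\sigma\cap[0,m_{j+M})|$ on $I_\sigma$.

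Thus $|c_I(z)|\le v_j$ in the first $M$ of these generations. In the remaining ones, $|c_I(z)|\le2^{-j-M}/|I|$, and these bounds sum to at most $v_{j+M}$ along a chain. Consequently,

$$\sum_{I\supsetneq Q_\sigma}|c_I(z)|\le(M+1)\sum_{i\in\Lambda,\ i\le j}v_i\le2(M+1)v_j\qquad(\sigma\in\mathcal S_{j+M}).\tag{12}$$

Now fix $j\in J'$ and $\sigma\in\mathcal S_{j+M}$ with $\sigma\subseteq[0,m_{j+M})$. On the chain $I_\sigma\subsetneq I\subseteq Q_\sigma$ we have $c_I(z)=2^{-j-M}/|I|$. The parent of $I_\sigma$ lies in band $j+M-1$. Its normalized coefficient is therefore at least $1/2$, so it belongs to $A$.

Let $I$ be the largest member of this chain in $A$. By (10) and (1),

$$c_I(z)\ge\frac\tau2u_{k_j+M}\ge4(M+1)v_j.$$

By (12), the average of $P_Az$ on the right half of $I$ is at most $-c_I(z)/2$. Hence

$$\int_{Q_\sigma\setminus I_\sigma}|P_Az|\ge\frac{c_I(z)|I|}4=\frac{v_j|Q_\sigma|}4.\tag{13}$$

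Let $D_j$ be the union of the sets $Q_\sigma\setminus I_\sigma$ over all such $\sigma$. Since $m_{j+M}\ge m_j/2$ and $2^{-j-M}\le m_j/4$,

$$|D_j|\ge\frac{m_{j+M}-2^{-j-M}}{2v_j}\ge\frac{s_j}8.$$

The sets $D_j$ are disjoint. Averaging $|P_Az|$ over them and using (13), we get $\|\sum_{j\in J'}v_j\mathbf 1_{D_j}\|\le32K\|f\|$. Finally, (R2) gives

$$\Big\|\sum_{j\in J'}v_j\mathbf 1_{[0,s_j]}\Big\|\le2\Big\|\max_{j\in J'}v_j\mathbf 1_{[0,s_j]}\Big\|\le16\Big\|\sum_{j\in J'}v_j\mathbf 1_{D_j}\Big\|\le512K\|f\|.\qquad\square$$

Lemma 4.2 and Propositions 4.3 and 4.4 prove (iv) $\Rightarrow$ (i), completing the proof of Theorem 2.2.

## 5. Orlicz spaces

Let $\Phi$ be a Young function with $\Phi(1)=1$, and give $L_\Phi[0,1]$ the Luxemburg norm. Put $\psi(x):=\Phi(x)/x$. Separability is equivalent to the $\Delta_2$ condition at infinity, that is, $\psi(2x)\le2^q\psi(x)$ for some integer $q$ and all $x\ge1$.

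**Theorem 5.1.** *The normalized Haar system in a separable Orlicz space $L_\Phi[0,1]$ has the equivalent properties of Theorem 2.2 if and only if* (O) *holds for some constant $C$.*

**Proof.** Here $u_k=\Phi^{-1}(2^k)$ and $w_k=1/\psi(u_k)$. The $\Delta_2$ condition gives (F) with $n=q+1$. If $\psi$ is bounded, there are finitely many bands, and both (H) and (O) hold. Assume that $\psi$ is unbounded. By (1),

$$2^j\le\psi(v_j)\le2^{j+q+1}\qquad(j\ge0).\tag{14}$$

Suppose that (O) holds, and choose $M$ with $2^{M-q-1}>C$. Take $f$, $J\ne\emptyset$ and $(s_j)$ as in (H). For $j\in J$ we have $\|f\|\ge v_j\varphi(s_j)\ge1$. Thus $a_j:=v_j/(2\|f\|)\le v_j$ for all $j$.

If $a_j\ge1$, apply (O) with $x=a_j$, $y=v_j$ and $\lambda=v_{j+M}/v_j$. Its conclusion fails by (14), so $\psi(a_{j+M})>2\psi(a_j)$. Therefore

$$\sum_{j:\,1\le a_j\le y}\psi(a_j)\le2M\psi(y)\qquad(y>0).$$

Put $g:=|f|/\|f\|$. For $j\in J$, the inequality $g^{**}(s_j)\ge2a_j$ implies $a_js_j\le\int_{\{g>a_j\}}g$. Hence $V:=\max_{j\in J}a_j\mathbf 1_{[0,s_j]}$ satisfies

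$$\int\Phi(V)\le1+\sum_{j\in J,\ a_j\ge1}\psi(a_j)\int_{\{g>a_j\}}g\le1+2M\int\Phi(g)\le1+2M.$$

So $\|V\|\le1+2M$, and (2) gives (H) with $H=4\gamma(1+2M)$.

Conversely, assume (H). Let $1\le x\le y$, $\lambda\ge1$ and $\psi(\lambda x)\le2\psi(x)$. Let $j_-$ be the largest index with $v_{j_-}\le y$, and $j_+$ the least with $v_{j_+}>\lambda y$. Set

$$m:=y/\Phi(x),\qquad f:=\lambda y\,\mathbf 1_{[0,m/(\lambda y)]},\qquad J:=\{j:\ j_-+q+2\le j<j_+\}.$$

Since $\int\Phi(xf/y)=\psi(\lambda x)/\psi(x)\le2$, we have $\|f\|\le2y/x$. For $j\in J$, (14) gives $m\ge1/\psi(y)\ge2^{-j}$. Thus $s_j:=m/v_j$ satisfies

$$2^{-k_j}\le s_j\le s:=1/\Phi(x),\qquad f^{**}(s_j)=v_j.$$

The sum $W$ in (H) is supported on $[0,s]$ and has integral $|J|m$. Consequently,

$$\|W\|\ge W^{**}(s)\varphi(s)=|J|\,y/x.$$

It follows that $|J|\le2H$, and so $j_+-j_-\le2H+q+2$. By (14), $\psi(\lambda y)/\psi(y)\le2^{2H+2q+3}$. $\square$

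**Corollary 5.2.** *For every $\alpha\ge0$ and $0<\tau<1$, Gogyan's algorithm converges in $L\log^\alpha L$, equipped with the Luxemburg norm of $\Phi(x)=x(1+\log^+x)^\alpha$.*

**Proof.** The ratio $\psi(\lambda x)/\psi(x)$ is nonincreasing for $x\ge1$, so (O) holds with $C=2$. $\square$

**Example 5.3.** Fix $\alpha\ge0$ and let

$$\Phi(x):=\int_0^x(1+\log^+t)^\alpha\theta(t)\,dt.$$

Here $\theta$ is continuous, equals $1$ on $[0,1]$, is proportional to $t$ on each of the disjoint intervals $[y_n,ny_n]$, $n\ge2$, and is locally constant elsewhere. Then $\Phi$ satisfies $\Delta_2$, and $\psi(ny_n)\ge n\psi(y_n)/4$.

Choosing $y_n$ sufficiently large at each step, we can arrange that $\psi(y_n)\le2\psi(y_n/n)$ and $\theta(t)=O(\log\log t)$. Then (O) fails, although

$$L\log^\beta L\subset L_\Phi\subset L\log^\alpha L\qquad\text{for every }\beta>\alpha.$$

So some function in $L_\Phi$ has no branch with bounded approximants, for any weakness parameter.

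## 6. Quasi-greedy Haar systems

**Theorem 6.1.** *For a separable r.i. space $X$ on $[0,1]$, the following are equivalent.*

(i) *The normalized Haar system is QG.*

(ii) *It is $BQG(\tau)$ for some $0<\tau<1$, and the bands have uniformly bounded length.*

(iii) *$X$ satisfies* (F) *and Hardy's inequality $\|f^{**}\|\le C\|f\|$.*

**Proof.** (i) $\Rightarrow$ (ii). Only the assertion about bands needs proof. We adapt the $L_1$ example of [6, Remark 6.3]. Suppose that $k,\dots,k+2n$ lie in one band. Let $I_i:=[0,2^{-k-i})$, $\chi_i:=\mathbf 1_{I_i}/|I_i|$ and $\omega_i:=w_{k+i}$, and consider

$$f:=\sum_{i=0}^{2n-1}e_{I_i}=\sum_{i=0}^{2n-1}\omega_i(\chi_{i+1}-\chi_i).$$

Since $\|\chi_i\|=1/\omega_i$, summation by parts gives $\|f\|\le4$.

The sum $g$ of the terms with even $i$ is a greedy approximant of $f$. For $l<i$ we have $u_{k+l}\le2^{1+l-i}u_{k+i}$. Hence $|g|\ge u_{k+i}/3$ on $I_i\setminus I_{i+1}$ when $i<2n$ is even, and so $\|g\|_1\ge n\omega_0/12$. As $g$ is supported on $I_0$, (R1) gives $\|g\|\ge n/12$. Thus $n$ is at most $48$ times the QG constant.

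(ii) $\Rightarrow$ (iii). Theorem 2.2 gives (F) and (H). Also $v_j\to\infty$ and $v_{j+1}\le2^dv_j$, where $d$ bounds the lengths of the bands.

Let $f\ne0$ be simple, and choose $\delta>0$ with $f^{**}(\delta)=\|f\|_\infty$. Multiplying $f$ by a large constant, we may assume that $\|f\|_1\ge v_j$ for $j=0$ and for the finitely many $j$ with $2^{-k_j}>\delta$. Whenever $v_j\le\|f\|_\infty$, let $s_j$ be the largest $s\le1$ with $f^{**}(s)\ge v_j$. Then $s_j\ge2^{-k_j}$ and

$$f^{**}\le2^d\sum_{j:\,v_j\le\|f\|_\infty}v_j\mathbf 1_{[0,s_j]}.$$

Hence $\|f^{**}\|\le2^dH\|f\|$. The inequality extends to $X$ by density and sublinearity.

(iii) $\Rightarrow$ (i). This is Tao's argument [11]; see also [3, Example 3.4]. Let $P_Af$ be a greedy approximant and put $t:=\min_{I\in A}|b_I|$. Given $x\in[0,1)$, let $I$ be the smallest interval in $A$ containing $x$, and let $k$ be its generation. By (2),

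$$|P_Af(x)-E_{k+1}f(x)|\le\gamma tu_k\le\gamma|c_I(f)|.$$

If there is no such interval, then $|P_Af(x)|\le\|f\|_1$. Thus $|P_Af|\le(1+\gamma)\mathcal Mf$, where $\mathcal M$ is the dyadic maximal operator. The classical inequality $(\mathcal Mf)^*\le f^{**}$ completes the proof. $\square$

Hardy's inequality is equivalent to $p_X>1$. The difference between Theorem 6.1(iii) and unconditionality is therefore that (F) replaces $q_X<\infty$. Spaces whose Boyd indices differ from the indices of their fundamental function go back to Shimogaki [10]. Here is one suited to our purpose.

**Proposition 6.2.** *There is a separable r.i. space on $[0,1]$ in which the normalized Haar system is QG but not unconditional.*

**Proof.** Let $\delta_r:=2^{-2^r}$. Up to a normalizing constant, define

$$\|f\|:=\|f\|_4+\sum_{r\ge1}\delta_r^{-1/4}\big\|f^*\mathbf 1_{[0,\delta_r]}\big\|_2.$$

This is an r.i. norm. It is absolutely continuous by dominated convergence, so the space is separable. Its fundamental function is proportional to

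$$s^{1/4}\Big(1+\sum_r\min(\delta_r/s,\,s/\delta_r)^{1/4}\Big)\asymp s^{1/4},$$

so (F) holds. Hardy's inequality in $L_4$ and in each $L_2[0,\delta_r]$ gives $\|f^{**}\|\le2\|f\|$. By Theorem 6.1, the Haar system is QG.

Fix $N,n\in\mathbb N$. For large $R$, consider

$$g_N:=\sum_{r=R+1}^{R+n}\delta_r^{-1/4}\mathbf 1_{[0,N\delta_r]},$$

which is the dilation of $g_1$ by $N$. Clearly $\|g_1\|\ge n$, while $\|g_N\|_4\to(Nn)^{1/4}$ as $R\to\infty$.

Estimate the series defining $\|g_N\|$ by the triangle inequality. Each of the $n$ diagonal terms equals $1$. The term with indices $r\ne r'$ is at most $N^{1/2}\min(\delta_r/\delta_{r'},\delta_{r'}/\delta_r)^{1/4}$, and the sum of these tends to zero. Hence

$$\limsup_{R\to\infty}\frac{\|g_N\|}{\|g_1\|}\le1+\frac{(Nn)^{1/4}}n.$$

Letting $n\to\infty$, we see that dilation by $1/N$ has norm $1$ for every $N$. Thus $q_X=\infty$, and the Haar system is not unconditional by [9, Theorem 2.c.6]. $\square$

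**Remark 6.3.** Unless the Haar system is QG, the order $(1-\tau)^{-1}$ in Theorem 2.2 is optimal as $\tau\to1$, among all branch greedy algorithms. Indeed, let such an algorithm have constant $K$, let $P_Af$ be a greedy approximant, and take $1+\delta>1/\tau$. Every $\tau$-branch of $f+\delta P_Af$ begins by selecting $A$, so

$$(1+\delta)\|P_Af\|\le K\big(\|f\|+\delta\|P_Af\|\big).$$

If $K(1-\tau)<1$, we can choose $\delta$ with $K\delta<1+\delta$, and the system is QG.
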